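\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{One Service Chain Suffices: Optimal Forwarding and Offloading for Vertically Split Dataflow Graphs on Related Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge networks run applications whose tasks are only partially ordered, such as branching neural networks and pipelines of commuting filters. Zhang, Liu and Yeh gave a marginal-cost condition that certifies globally optimal forwarding and offloading under convex congestion costs, for service chains with a prescribed order. We show that the same condition, imposed on one suitably chosen chain, certifies optimality over all execution orders, even when every request may use its own order. We assume that a request carries all its live data from node to node (vertical splitting), and that an application is a sequence of blocks within each of which processors differ only in speed. A block may have any precedence constraints. It must have either fixed task workloads and submodular packet sizes, as a dataflow graph does, or multiplicative workloads and sizes. The chain is independent of the network and has at most $K+1$ stages for $K$ tasks, in place of up to $2^K$. In the submodular case it is computable in polynomial time. Blocks of one task recover the earlier theorem. Dropping either vertical splitting or the assumption on processors makes the problem NP-hard. For blocks whose sizes and workloads are only assumed to be nonincreasing, the processor speedup that one network-independent chain needs in the worst case is exactly $4$.
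\end{abstract}

\section{Introduction}

Data produced at the network edge are increasingly processed on their way to the user. In collaborative edge computing, any device or server may both relay a request and carry out part of it. Links and processors slow down as their loads grow, so the routes and the computation sites must be chosen together.

Zhang, Liu and Yeh \cite{zly} solved this problem for \emph{service chains}, whose tasks run in a prescribed order. Their main theorem \cite[Theorem 2]{zly} holds for any topology and increasing convex costs. It states that a strategy is globally optimal if every node, at every stage of every chain, uses only directions of least marginal cost. They leave more general task dependencies for future work.

Many applications prescribe only a partial order. The branches of a deep neural network (DNN) can be interleaved, and filters can often be permuted. The order determines how large a request is at the points where it may move. There are two direct ways to apply the method of \cite{zly}. One can fix some topological order, which may lose an unbounded factor (Proposition~\ref{prop:bad}). Or one can keep a marginal cost for every possible set of completed tasks, which takes up to $2^K$ stages for $K$ tasks. The second option appears necessary, since a good order could depend on the route of a request and on the congestion along it.

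In this paper we show that a single order, chosen without looking at the network, is enough. We make three assumptions.
\begin{enumerate}
\item[(A1)] \emph{Vertical splitting.} A request is at one node at a time and carries all the data it still needs.
\item[(A2)] \emph{Related processors within blocks.} An application is a sequence of blocks, each an arbitrary partially ordered set of tasks. Within a block, processors differ by a speed factor. The factors may change arbitrarily between blocks.
\item[(A3)] \emph{Block structure.} Each block is submodular or multiplicative (Definition~\ref{def:types}). The first class contains all dataflow graphs with fixed task workloads. The second contains pipelines whose tasks rescale a payload at a fixed cost per bit.
\end{enumerate}
Every instance of \cite{zly} satisfies all three, with one task per block. As in \cite{zly}, traffic is divisible, and optimality refers to the total cost of the long-run link and processor loads.

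The results are as follows.
\begin{itemize}
\item Under (A1)--(A3), the condition of \cite{zly} on one network-independent chain per application certifies joint optimality of forwarding, offloading and task order (Theorem~\ref{thm:main}). This contains \cite[Theorem 2]{zly}.
\item For a dataflow graph on related processors, that chain is found by at most $2K-1$ minimum cut computations, and none of its stages can be omitted (Theorem~\ref{thm:dataflow}, Section~\ref{sec:alg}). This sharpens \cite{zly} even for an ordinary chain on related processors: only the vertices of a convex hull need to be stages.
\item Under (A1) and (A2) alone, a chain for a block is lossless on all networks if and only if it is lossless on networks with two nodes (Theorem~\ref{thm:criterion}).
\item The problem is NP-hard without (A1) or without (A2) (Proposition~\ref{prop:hard}). If (A3) is replaced by the assumption that sizes and workloads never increase as tasks complete, one chain needs a processor speedup of exactly $4$ in the worst case (Theorem~\ref{thm:four}).
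\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:dataflow} treats dataflow graphs, and Section~\ref{sec:general} treats general applications. Section~\ref{sec:alg} explains how to compute the chain. Section~\ref{sec:ext} relaxes (A2) and (A3). The longer proofs are in the appendix.

\section{Related Works}
\label{sec:related}

\noindent\textbf{Forwarding and offloading with congestion.}
The marginal-cost condition originates with Gallager \cite{gallager}. It was extended to single-step computations in \cite{zly22} and to service chains in \cite{zly}. More recently, Sarkar and Krishnamachari \cite{sarkar} gave a price-based optimality certificate for bipartite source--server systems. Bahrami and Ashtiani \cite{bahrami} optimize an approximate queueing model of tree-structured tasks numerically. Li et al.\ \cite{li} study throughput-optimal control of service graphs in which each dependency is routed separately. Placement with separately routed dependencies is NP-hard in general and tractable for bounded treewidth \cite{vlm}. We restrict how data travel, through (A1), and allow any dependency graph.

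\vspace{0.5\baselineskip}
\noindent\textbf{Partitioning of task graphs.}
Minimum cuts give optimal splits between two processors and have been used to partition DNNs \cite{hu}. Stone \cite{stone} showed that the optimal splits are nested as the load of one processor varies. The general form of this fact is the monotonicity of parametric submodular minimizers \cite{topkis}, which yields the principal partition \cite{fujishige}. Our Lemma~\ref{lem:nested} is this known result, and we compute the partition by the method of Eisner and Severance \cite{es}. For more processors, Tarnawski et al.\ \cite{tarnawski} use dynamic programming over all sets of completed tasks, with a fixed linearization as a faster heuristic. Archer et al.\ \cite{archer} search over topological orders. These two papers seek one integral partition, whereas our results use the divisibility of traffic.

\vspace{0.5\baselineskip}
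\noindent\textbf{Ordering of filters.}
Sequencing under precedence constraints on one machine was studied by Sidney \cite{sidney} and by Monma and Sidney \cite{ms79,ms87}. Our analysis of multiplicative blocks adapts their interchange and decomposition arguments. The closest result on networks is due to Srivastava, Munagala and Widom \cite{smw}. They order and place independent filters optimally along a given hierarchy with linear costs, by treating links as additional filters, and they also consider correlated filters. When each filter has its own processor, maximum throughput can require a mixture of orders \cite{cdhw}.

Our contribution is the passage from one or two processors, or one given path, to arbitrary congestible networks. We know of no earlier result that gives one chain that is optimal on all of them.

\section{Offloading of Dataflow Graphs}
\label{sec:dataflow}

We begin with applications that consist of one dataflow graph. This case shows the main idea with the least notation.

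\subsection{Dataflow Computation Network}

\noindent\textbf{Network and tasks.}
The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ whose links come in opposite pairs. There are finitely many applications. Requests of application $a$ enter node $i$ at rate $r_i(a)\ge0$, and their results are due at node $d_a$.

Application $a$ has a finite partially ordered set $\mathcal T_a$ of tasks and a finite set of data items. An item has a nonnegative size, one producer and at least one reader. The producer is a task or the input of the request. A reader is a task or the output of the request. Every producer precedes its readers. Task $k$ has nominal work $w_k>0$, and running it at node $i$ creates workload $h_i(a)w_k$, where $h_i(a)\ge0$. Processors with workloads of this product form are called \emph{related}. We write $w(S)=\sum_{k\in S}w_k$.

\vspace{0.5\baselineskip}
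\noindent\textbf{Stages and vertical splits.}
A \emph{stage} is a set $S\subseteq\mathcal T_a$ that contains all predecessors of its members. It records the completed tasks. Unions and intersections of stages are stages. A task $k\notin S$ is \emph{ready} at $S$ if $S+k=S\cup\{k\}$ is a stage.

An item is \emph{live} at $S$ if it has been produced and has a reader outside $S$; the output is always outside $S$. A request at stage $S$ travels as one packet whose size $L(S)$ is the total size of the live items.

\vspace{0.5\baselineskip}
\noindent\textbf{Flows and strategies.}
The \emph{state} of a request is a triple $(i,a,S)$. A link move over $(i,j)\in\mathcal E$ takes it to $(j,a,S)$. A computing move runs a ready task $k$ and takes it to $(i,a,S+k)$. The terminal state $(d_a,a,\mathcal T_a)$ has no moves.

A \emph{flow} assigns a nonnegative rate to each move so that, at every nonterminal state, outflow equals inflow plus input. The input at $(i,a,\emptyset)$ is $r_i(a)$. A \emph{strategy} $\boldsymbol\phi$ divides the traffic of each nonterminal state among its moves in fixed fractions. We require that a terminal state can be reached from every state through moves with positive fractions. A strategy then determines a unique flow. It is \emph{loop-free} if those moves form no cycle.

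\vspace{0.5\baselineskip}
\noindent\textbf{Problem formulation.}
The link load $F_{ij}$ is the sum of rate times packet size over the moves on $(i,j)$. The processor load $G_i$ is the sum of rate times workload over the computing moves at $i$. The total cost is
\begin{equation}
T=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}C_i(G_i).
\label{eq:cost}
\end{equation}
Each $D_{ij}$ and $C_i$ is nondecreasing, convex and continuously differentiable on an interval $[0,\mu)$ with $0<\mu\le\infty$. If $\mu$ is finite, the cost tends to infinity at $\mu$ and is infinite from there on. The queueing cost $F/(\mu-F)$ is an example.

Let $T^*$ be the infimum of \eqref{eq:cost} over all flows, and assume $T^*<\infty$. This benchmark allows every request to use its own route and its own order.

\subsection{Optimality Conditions for Dataflow Graphs}

\noindent\textbf{The condition for a given chain.}
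A \emph{chain} for application $a$ is a sequence of stages $\emptyset=S_0\subsetneq\dots\subsetneq S_n=\mathcal T_a$, called its \emph{marks}. Under a chain, requests cross links only at marks, and the tasks of $S_{m+1}\setminus S_m$ run together at one node as a single step. This is a service chain in the sense of \cite{zly}. We call its flows and strategies \emph{chain flows} and \emph{chain strategies}. Every chain flow gives a flow with the same loads.

Let $w_i(a,m)$ be the workload at node $i$ of the step that starts at $S_m$. Let $t_i(a,m)$ be the traffic at node $i$ and mark $S_m$. A fraction $\phi_{ij}(a,m)$ of it goes to neighbor $j$, where $j=0$ stands for the local processor. For a chain strategy of finite cost, the marginal costs are the unique solution of
\begin{equation}
\begin{aligned}
\delta_{ij}(a,m)&=L(S_m)D'_{ij}(F_{ij})+\frac{\partial T}{\partial t_j(a,m)},\qquad j\ne0,\\
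\delta_{i0}(a,m)&=w_i(a,m)C'_i(G_i)+\frac{\partial T}{\partial t_i(a,m+1)},\qquad m<n,\\
\frac{\partial T}{\partial t_i(a,m)}&=\sum\nolimits_j\phi_{ij}(a,m)\,\delta_{ij}(a,m),
\end{aligned}
\label{eq:marg}
\end{equation}
where the last sum is empty at a terminal state. The condition of \cite{zly} is that, at every nonterminal state,
\begin{equation}
\phi_{ij}(a,m)>0\quad\Longrightarrow\quad\delta_{ij}(a,m)=\min_{j'}\delta_{ij'}(a,m).
\label{eq:cond}
\end{equation}

\begin{lem}
\label{lem:zly}
Fix a chain for each application.
\begin{enumerate}
\item[(a)] A chain strategy of finite cost that satisfies \eqref{eq:cond} minimizes $T$ over all chain flows.
\item[(b)] If some chain flow has finite cost, such a strategy exists and can be taken loop-free.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is \cite[Theorem 2]{zly}. Appendix~\ref{app:zly} gives the standard argument for both parts.
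\end{proof}

Lemma~\ref{lem:zly} makes no comparison with other orders, and the gap can be large.

\begin{prop}
\label{prop:bad}
For every $\rho\in(0,1)$ there are an instance and a topological order, with all its prefixes marked, such that chain strategies satisfying \eqref{eq:cond} have $T^*/T(\boldsymbol\phi)=\rho$.
\end{prop}
\begin{proof}
Take four tasks of unit work, with $1$ preceding $2$ and $3$ preceding $4$. Tasks $1$ and $3$ each turn their own input of size $1$ into an item of size $\epsilon\in(0,1)$. Tasks $2$ and $4$ turn these items into outputs of size $1$. The network consists of a source with unit input rate and a destination, with $h_i=1$, link costs $F$ and processor costs $\epsilon G$.

The depth-first order $1,2,3,4$ has sizes $2,1+\epsilon,2,1+\epsilon,2$, so its optimal cost is $1+5\epsilon$. The stage $\{1,3\}$ has the least size, $2\epsilon$, so $T^*=6\epsilon$. The ratio $6\epsilon/(1+5\epsilon)$ takes every value in $(0,1)$.
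\end{proof}

\noindent\textbf{The principal chain.}
Packet sizes are \emph{submodular}: for all stages $S$ and $S'$,
\begin{equation}
L(S\cap S')+L(S\cup S')\le L(S)+L(S').
\label{eq:sub}
\end{equation}
To see this, take an item with producer $p$ and reader set $R$. Its indicator of being live is $\mathbf 1[p\in S]-\mathbf 1[R\subseteq S]$, where the first term is $1$ for an input. The first term satisfies \eqref{eq:sub} with equality, and $\mathbf 1[R\subseteq S]$ satisfies the reverse inequality.

Plot the points $(w(S),L(S))$ for all stages and take their lower convex hull. By a vertex we mean an endpoint of this curve or a point where its slope changes.

\begin{lem}[cf.\ \cite{stone,topkis,fujishige}]
\label{lem:nested}
If $L$ satisfies \eqref{eq:sub}, then each vertex comes from exactly one stage, and these stages form a chain.
\end{lem}
\begin{proof}
Let $g_\lambda(S)=L(S)-\lambda w(S)$. Suppose $S$ minimizes $g_\lambda$ and $S'$ minimizes $g_{\lambda'}$, with $\lambda<\lambda'$. By \eqref{eq:sub},
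\[
g_\lambda(S\cap S')+g_{\lambda'}(S\cup S')\le g_\lambda(S)+g_{\lambda'}(S')-(\lambda'-\lambda)\,w(S\setminus S').
\]
Minimality forces $w(S\setminus S')=0$, so $S\subseteq S'$. A stage at a vertex minimizes $g_\lambda$ on an open interval of values of $\lambda$, and these intervals increase from left to right. Hence stages at different vertices are nested, and two stages at one vertex contain each other. The endpoints come from $\emptyset$ and $\mathcal T_a$.
\end{proof}

We call this the \emph{principal chain}. It depends only on the application. In the example above it is $\emptyset,\{1,3\},\{1,2,3,4\}$.

\begin{theo}
\label{thm:dataflow}
Consider vertically split dataflow graphs on related processors, each restricted to its principal chain.
\begin{enumerate}
\item[(a)] On every network, a chain strategy of finite cost that satisfies \eqref{eq:cond} has $T(\boldsymbol\phi)=T^*$, and such a strategy exists.
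\item[(b)] Any chain for an application that attains $T^*$ on every network contains all marks of its principal chain.
\end{enumerate}
\end{theo}
\begin{proof}
Part (a) is the case of Theorem~\ref{thm:main} with one block per application. Part (b) is proved at the end of Section~\ref{sec:two}.
\end{proof}

\section{Offloading of General Reorderable Applications}
\label{sec:general}

We now let the workloads depend on the order, and let different parts of an application favor different hardware.

\subsection{Generalized Formulation}

\noindent\textbf{Blocks.}
The tasks of an application are divided into a sequence of nonempty \emph{blocks}. Every task of a block precedes every task of the next block. While block $B$ is in progress, we identify a stage with its intersection with $B$.

Each stage has a size $L(S)\ge0$. Running a ready task $k\in B$ at stage $S$ takes nominal work $w(S,k)>0$, and creates workload $h_i(B)\,w(S,k)$ at node $i$. The factors $h_i(B)\ge0$ are arbitrary. Flows, strategies and $T^*$ are defined as before. This is the model described by (A1) and (A2).

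\vspace{0.5\baselineskip}
\noindent\textbf{Executions and chains.}
An \emph{execution} of a block is an ordering of its tasks that respects precedence. A chain for a block is an execution in which some prefixes are marked, including the empty one and the full one. The tasks between consecutive marks run in that order as a single step. Concatenating chains for the blocks gives a chain for the application, and Lemma~\ref{lem:zly} applies to it.

\begin{defi}
\label{def:types}
A block is \emph{submodular} if $w(S,k)=w_k$ does not depend on $S$ and $L$ satisfies \eqref{eq:sub}. Its \emph{canonical chain} is its principal chain.

A block is \emph{multiplicative} if there are numbers $w_k,\sigma_k>0$ and a concave nondecreasing function $f:(0,\infty)\to[0,\infty)$ such that
\[
w(S,k)=w_k\,\sigma(S),\qquad L(S)=f(\sigma(S)),\qquad\text{where }\sigma(S)=\prod_{k\in S}\sigma_k .
\]
Its \emph{canonical chain} is any execution of least total nominal work, with all prefixes marked.
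\end{defi}

In a multiplicative block, task $k$ rescales the payload by $\sigma_k$. Shrinking and expanding tasks may be mixed. An affine $f$ accounts for a header. The choice $f(t)=t^{1/\gamma}$ covers work proportional to the $\gamma$th power of the size, for any $\gamma\ge1$.

\subsection{Optimality Conditions for Reorderable Applications}

\begin{theo}
\label{thm:main}
Assume (A1)--(A3), and restrict every block to its canonical chain. The following hold for every network, all factors $h_i(B)$, all input rates and all costs as in \eqref{eq:cost} with $T^*<\infty$.
\begin{enumerate}
\item[(a)] For every flow there is a chain flow with no larger load on any link or processor.
\item[(b)] Every chain strategy of finite cost that satisfies \eqref{eq:cond} has $T(\boldsymbol\phi)=T^*$. A loop-free strategy of this kind exists.
\end{enumerate}
\end{theo}
\begin{proof}
Lemma~\ref{lem:canon} and Theorem~\ref{thm:criterion}(a) below, with $\alpha=\beta=1$, give (a). Hence the infimum of $T$ over chain flows is $T^*$, and Lemma~\ref{lem:zly} gives (b).
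\end{proof}

A block with one task is submodular whatever its two sizes are. With nominal work $1$, its factors $h_i(B)$ represent arbitrary node-dependent workloads. Thus \cite[Theorem 2]{zly} is the case in which every block has one task.

Part (a) does not involve the costs. The canonical chains therefore also preserve the set of input rates that given capacities can support.

\subsection{Perspective From Two-Node Networks}
\label{sec:two}

We now characterize the chains that lose nothing. This subsection does not use (A3). For later use we allow processors to be faster by a factor $\alpha\ge1$ and links by a factor $\beta\ge1$, which gives the cost
\[
T_{\alpha,\beta}=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij}/\beta)+\sum_{i\in\mathcal V}C_i(G_i/\alpha).
\]

A \emph{cut} of a block is a triple $(u,v,\ell)$ obtained by interrupting some execution after some prefix. Here $u$ is the nominal work before the interruption, $v$ is the nominal work after it, and $\ell$ is the size at that point. These are the three loads when one node starts the block and a second node finishes it.

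For a chain, let $0=z_0<\dots<z_n=Z$ be the cumulative nominal work at the marks, and let $\ell_0,\dots,\ell_n$ be their sizes. Its \emph{profile} $H:[0,Z]\to[0,\infty)$ is the lower convex hull of the points $(z_m,\ell_m)$. Equivalently, $H(z)$ is the least mean size of a random mark whose mean cumulative work is $z$.

\begin{defi}
A chain for a block is \emph{$(\alpha,\beta)$-dominant} if for every cut $(u,v,\ell)$ of the block there is $z\in[0,Z]$ with
\begin{equation}
z\le\alpha u,\qquad Z-z\le\alpha v,\qquad H(z)\le\beta\ell .
\label{eq:dom}
\end{equation}
\end{defi}

\begin{theo}
\label{thm:criterion}
Assume (A1) and (A2), with arbitrary sizes $L(S)$ and nominal work $w(S,k)$.
\begin{enumerate}
\item[(a)] Suppose each block is given an $(\alpha,\beta)$-dominant chain. On every network, for each flow with loads $F_{ij},G_i$ there is a chain flow with loads at most $\beta F_{ij},\alpha G_i$. Consequently, a chain strategy that has finite cost and satisfies \eqref{eq:cond} for $T_{\alpha,\beta}$ has $T_{\alpha,\beta}(\boldsymbol\phi)\le T^*$.
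\item[(b)] Suppose a chain for a block is not $(\alpha,\beta)$-dominant. Then there is a two-node network with linear costs, running only this block, on which every chain flow has $T_{\alpha,\beta}>T^*$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

Condition \eqref{eq:dom} concerns one interruption at a time. A route may interrupt a block many times, and the replacements must fit together into one run of the chain. The proof achieves this by always choosing the admissible $z$ closest to a fixed minimizer of $H$.

\begin{lem}
\label{lem:canon}
The canonical chain of a submodular or multiplicative block is $(1,1)$-dominant.
\end{lem}
\begin{proof}
In a submodular block, a cut at stage $S$ has $u=w(S)$ and $v=Z-u$. The profile of the principal chain is the lower hull of all the points $(w(S),L(S))$, so $z=u$ satisfies \eqref{eq:dom}. Multiplicative blocks are treated in Appendix~\ref{app:mult}.
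\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dataflow}(b)]
By Theorem~\ref{thm:criterion}(b), the chain is $(1,1)$-dominant. Since $u+v=Z$, condition \eqref{eq:dom} forces $z=u$. Thus $H(w(S))\le L(S)$ for every stage, and $H$ is the lower hull of all stages. Each vertex of that hull is an extreme point, so it must come from a mark. By Lemma~\ref{lem:nested}, this mark is the corresponding stage of the principal chain.
\end{proof}

\subsection{Necessity of the Assumptions}

\begin{prop}
\label{prop:hard}
For one dataflow graph and linear costs, computing the optimal cost is NP-hard under either of the following changes.
\begin{enumerate}
\item[(a)] The items of a request may be routed separately, while the processors remain related.
\item[(b)] Splitting remains vertical, but each task may have workload $1$ or $\kappa$ at each node, for any fixed rational $\kappa>1$.
\end{enumerate}
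\end{prop}

Submodularity is preserved when an additive function is added to the sizes. Among properties with this invariance, it cannot be weakened.

\begin{prop}
\label{prop:sub}
If $L$ violates \eqref{eq:sub}, there are workloads $w_k>0$ and real numbers $b_0,b_k$ such that the sizes $L'(S)=L(S)+b_0+\sum_{k\in S}b_k$ are positive and admit no $(1,1)$-dominant chain.
\end{prop}

Both propositions are proved in Appendix~\ref{app:nec}.

\section{Algorithm}
\label{sec:alg}

\subsection{Algorithm Overview}

The canonical chains are computed once per application, without knowledge of the network. They form an ordinary instance of the model of \cite{zly}. Any method that reaches \eqref{eq:cond} for service chains can then be run unchanged; the distributed gradient projection method of \cite{zly} is designed for this purpose. We make no new claim about its convergence. The chains remain valid when the topology, the speeds or the input rates change.

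\subsection{Computing the Canonical Chain}

For a submodular block with $K$ tasks we use the recursion of \cite{es}. Start with the pair $(S,S')=(\emptyset,B)$.
\begin{enumerate}
\item Set $\lambda=(L(S')-L(S))/(w(S')-w(S))$.
\item Find the smallest stage $U$ that minimizes $g_\lambda=L-\lambda w$.
\item If $g_\lambda(U)=g_\lambda(S)$, stop. Otherwise mark $U$ and recurse on $(S,U)$ and $(U,S')$.
\end{enumerate}
By \eqref{eq:sub}, minimizers are closed under intersection, so $U$ exists. It has the least work among them and therefore gives a vertex. If $g_\lambda(U)=g_\lambda(S)$, the chord from $S$ to $S'$ is an edge of the hull. Otherwise $U$ lies strictly between them by convexity. A hull with $n\le K$ edges thus takes $2n-1$ minimizations. Each takes polynomial time, given rational data and a value oracle for $L$ \cite{schrijver}.

For a dataflow graph, step 2 is one minimum cut computation. Use the input as the source, the output as the sink, and one vertex for each task and each item. Join the producer of an item to the item by an arc whose capacity is its size. Add infinite arcs from each item to its readers and from each task to its predecessors. If $\lambda\ge0$, add an arc of capacity $\lambda w_k$ from the source to each task $k$. If $\lambda<0$, add one of capacity $-\lambda w_k$ from $k$ to the sink. The tasks on the source side of a finite cut form a stage $S$. The cheapest such cut has value $g_\lambda(S)$ plus a constant.

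For a multiplicative block, one needs a least-work order on a single machine. Without precedence constraints, sort the tasks by increasing $(\sigma_k-1)/w_k$; this follows from \eqref{eq:swap} below. We do not claim a polynomial algorithm for general precedence constraints. This step cannot be avoided, since it is the offloading problem on a network with one node.

\subsection{Complexity}

Each node keeps one marginal cost per mark, so at most $K+1$ for an application with $K$ tasks. With slightly faster links, the number of marks in a block can be made independent of its number of tasks.

\begin{prop}
Take a $(1,1)$-dominant chain with positive sizes, and let $\Lambda=\max(\ell_0,\ell_n)/\min_m\ell_m$. For every $\epsilon>0$, some set of at most $4(1+\log_{1+\epsilon}\Lambda)$ of its marks forms a $(1,1+\epsilon)$-dominant chain.
\end{prop}
\begin{proof}
Keep only the vertices of $H$, and split them at a lowest vertex into two monotone sequences. Group the sizes into bands $[\ell_{\min}(1+\epsilon)^j,\ell_{\min}(1+\epsilon)^{j+1})$. At most $1+\log_{1+\epsilon}\Lambda$ bands occur. In each sequence, keep the first and last vertex of each band. Between consecutive kept vertices, either nothing was removed or $H$ stays in one band. The new profile is therefore at most $(1+\epsilon)H$.
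\end{proof}

\section{Extension: Correlated Filters and Unrelated Processors}
\label{sec:ext}

\subsection{Correlated Filters}

Filters that remove overlapping parts of the data need not satisfy (A3). Call a block \emph{reducing} if, for all stages $S\subseteq S'$, we have $L(S')\le L(S)$, and $w(S',k)\le w(S,k)$ for every task ready at both. No other structure is required.

\begin{theo}
\label{thm:four}
Every reducing block has a $(4,1)$-dominant chain. For every $1\le\alpha<4$ and every $\beta\ge1$, some reducing block has no $(\alpha,\beta)$-dominant chain.
\end{theo}
\begin{proof}
See Appendix~\ref{app:four}. The doubling construction and the recurrence in the lower bound come from online bidding \cite{ckny}.
\end{proof}

By Theorem~\ref{thm:criterion}, under (A1) and (A2), condition \eqref{eq:cond} on these chains gives cost at most $T^*$ when the processors are four times faster. No fixed link speedup lowers this factor. Theorem~\ref{thm:four} is an existence result, and we do not claim that its chain can be found in polynomial time.

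\subsection{Unrelated Processors}

\begin{prop}
\label{prop:kappa}
Assume (A1) and (A3), and suppose the true workload at node $i$ lies between $h_i(B)w(S,k)$ and $\kappa h_i(B)w(S,k)$. On the canonical chains, a strategy that has finite cost and satisfies \eqref{eq:cond} for $T_{\kappa,1}$ has $T_{\kappa,1}(\boldsymbol\phi)\le T^*$. For chains chosen from the nominal data alone, the factor $\kappa$ cannot be reduced.
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) with the workloads $h_i(B)w(S,k)$. Returning to the true workloads multiplies the processor loads of the chain flow by at most $\kappa$, and does not lower those of the given flow. Lemma~\ref{lem:zly} now gives the first claim.

For the second, take $K$ unordered tasks with unit nominal work and constant size $1$. Number them in the order of the chain. Use a path of nodes $1,\dots,K$, with unit input at node $1$, destination $K$ and processor costs $G$. Make forward links very cheap and backward links prohibitively expensive. Let task $k$ have workload $1$ at node $K+1-k$ and $\kappa$ elsewhere. The reverse order costs arbitrarily close to $K$. A request that follows the chain and never moves backward runs at most one task at its cheap node. Its workload is at least $\kappa(K-1)+1$. Now let $K\to\infty$.
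\end{proof}

\section{Conclusion}

We have extended the optimality theorem of \cite{zly} from a prescribed task order to a jointly optimized one. For vertically split applications made of submodular or multiplicative blocks, with related processors within each block, one network-independent chain is optimal. The original marginal-cost condition on that chain certifies this. Separately routed items and unrelated processors make the general problem NP-hard. It remains open which restricted topologies admit equally small exact conditions in those settings.

\appendices

\section{Proof of Lemma~\ref{lem:zly}}
\label{app:zly}

In this proof all states, moves and flows are those of the chains. Let $x$ be a flow of finite cost, and let $p\ge0$ be the gradient of $T$ at $x$. Thus $p_e$ is the packet size times $D'_{ij}(F_{ij})$ for a link move $e$, and the workload times $C'_i(G_i)$ for a computing move. Let $V$ be any function on states that vanishes at the terminals. For every flow $y$, conservation gives
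\begin{equation}
p\cdot y-\sum_{i,a}r_i(a)V(i,a,\emptyset)=\sum_e y_e\big[p_e+V(\operatorname{head}e)-V(\operatorname{tail}e)\big].
\label{eq:pot}
\end{equation}

(a) Let $x$ be the flow of the strategy, and let $V=\partial T/\partial t$. By \eqref{eq:marg} and \eqref{eq:cond}, every bracket is nonnegative, and it vanishes if $x_e>0$. Hence $p\cdot y\ge p\cdot x$. Convexity gives $T(y)\ge T(x)+p\cdot(y-x)\ge T(x)$.

(b) Removing cycles does not raise the cost, and no rate in an acyclic flow exceeds the total input. Since $T$ is lower semicontinuous, it has an acyclic minimizer $x$. A sufficiently small step from $x$ toward any flow $y$ keeps the cost finite, so $p\cdot y\ge p\cdot x$.

Let $V$ be the shortest-path distance to the terminal under $p$. All brackets in \eqref{eq:pot} are then nonnegative, and a flow on shortest paths makes the right side zero. Thus $x$ uses only moves with zero bracket.

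At states with positive traffic, split in proportion to $x$. At the other states, follow a fixed shortest-path tree. From a state with positive traffic one stays in the acyclic support of $x$, so this strategy is loop-free, and it generates $x$. It uses only moves with zero bracket. Therefore $V$ solves \eqref{eq:marg}, and \eqref{eq:cond} holds. \qed

\section{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}

\noindent\textbf{Part (a).}
Decompose the flow into cycles and finitely many routes from input states to terminal states. Discard the cycles. It suffices to replace each route by a random route of the chain, with expected load at most $\beta$ times as large on each link and at most $\alpha$ times as large on each processor. The new route will use the same sequence of links. We construct it one block at a time.

Suppose the route runs the $K$ tasks of a block $B$ in some order. Let $u_j$ be the nominal work of the first $j$ tasks, let $L_j$ be the size after them, and put $v_j=u_K-u_j$. Define
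\[
I_j=[Z-\alpha v_j,\ \alpha u_j],\qquad j=0,\dots,K.
\]
By \eqref{eq:dom}, the set $I_j\cap[0,Z]$ contains a point where $H\le\beta L_j$.

Fix a minimizer $z^\circ$ of $H$, and let $y_j$ be the point of $I_j$ closest to $z^\circ$. This point lies between $z^\circ$ and any point of $I_j\cap[0,Z]$. Hence $y_j\in[0,Z]$, and by convexity
\begin{equation}
H(y_j)\le\beta L_j .
\label{eq:y1}
\end{equation}
The interval $I_0$ ends at $0$ and $I_K$ starts at $Z$, so $y_0=0$ and $y_K=Z$. The interval $I_j$ is $I_{j-1}$ shifted right by $\alpha(u_j-u_{j-1})$. Such a shift moves the closest point to the right by at most the same amount. Thus
\begin{equation}
0\le y_j-y_{j-1}\le\alpha(u_j-u_{j-1}).
\label{eq:y2}
\end{equation}

We now apply the usual rounding with a common threshold. Draw $\xi$ uniformly from $(0,1)$. If $y$ lies between the abscissas $z'<z''$ of consecutive vertices of $H$, round it to the mark at $z''$ when $(y-z')/(z''-z')>\xi$, and to the mark at $z'$ otherwise. Call the resulting mark $M(y)$. For each $\xi$, the map $M$ is nondecreasing and fixes the vertices. The mean cumulative work of $M(y)$ is $y$, and its mean size is $H(y)$.

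Whenever the original route runs its $j$th task at a node $i$, the new route advances from $M(y_{j-1})$ to $M(y_j)$ at that node. This is a valid run of the chain from its first mark to its last. By \eqref{eq:y2}, the expected workload of this advance is
\[
h_i(B)(y_j-y_{j-1})\le\alpha\,h_i(B)(u_j-u_{j-1}).
\]
Whenever the original route crosses a link after $j$ tasks, the new route crosses it at mark $M(y_j)$. By \eqref{eq:y1}, its expected size is at most $\beta L_j$. The two routes are at the same stage at each block boundary, so the constructions for successive blocks join up.

Summing over routes gives a chain flow with the stated loads. Its cost $T_{\alpha,\beta}$ is at most the cost $T$ of the given flow. Lemma~\ref{lem:zly}(a), applied to the costs $D_{ij}(\cdot/\beta)$ and $C_i(\cdot/\alpha)$, gives the last claim.

\vspace{0.5\baselineskip}
\noindent\textbf{Part (b).}
Let $(u,v,\ell)$ be a cut for which \eqref{eq:dom} fails. The convex hull of the points
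\[
\big(z_m/\alpha,\ (Z-z_m)/\alpha,\ \ell_m/\beta\big),\qquad m=0,\dots,n,
\]
is compact and disjoint from the closed convex set $(u,v,\ell)-\mathbb R_{\ge0}^3$. Strict separation gives $c_1,c_2,d\ge0$ with
\begin{equation}
c_1u+c_2v+d\ell<\min_m\Big(\frac{c_1z_m}{\alpha}+\frac{c_2(Z-z_m)}{\alpha}+\frac{d\ell_m}{\beta}\Big).
\label{eq:sep}
\end{equation}
After a small perturbation, all three coefficients are positive.

Take nodes $1$ and $2$ with $h_1=h_2=1$ and processor costs $c_1G$ and $c_2G$. Give both links the cost $dF$. Put unit input at node $1$ and the destination at node $2$. Then $T^*$ is at most the left side of \eqref{eq:sep}.

Consider any route of the chain. If $c_1\le c_2$, keep only its last link crossing and do all earlier work at node $1$. If $c_1>c_2$, keep only its first crossing and do all later work at node $2$. Neither change raises the cost. So every route, and hence every chain flow, has $T_{\alpha,\beta}$ at least the right side of \eqref{eq:sep}. \qed

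\section{Proof of Lemma~\ref{lem:canon} for Multiplicative Blocks}
\label{app:mult}

It suffices to treat $f(t)=t$. Indeed, if a random mark $M$ has $\mathbb E\,\sigma(M)\le\sigma(S)$, then $\mathbb E f(\sigma(M))\le f(\sigma(S))$ by concavity and monotonicity.

For a sequence $X$ of distinct tasks, let $\sigma(X)$ be the product of their factors. Let $W(X)$ be the work of running $X$ on a unit payload, ignoring precedence. Then $W(XY)=W(X)+\sigma(X)W(Y)$. Call $X$ \emph{feasible} if it is a prefix of an execution. Let $\pi$ be an execution of least work.

\vspace{0.5\baselineskip}
\noindent\textbf{Claim.}
\emph{For every $\lambda\ge0$, the minimum of $\lambda W(X)+\sigma(X)$ over feasible $X$ is attained by a prefix of $\pi$.}
\vspace{0.5\baselineskip}

By continuity we may take $\lambda>0$. Put $\Psi(X)=\lambda W(X)+\sigma(X)-1$. For orderings of the same set, comparing $\Psi$ is the same as comparing $W$. Direct calculation gives
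\begin{align}
\Psi(XY)&=\Psi(X)+\sigma(X)\Psi(Y),\label{eq:cat}\\
W(XY)-W(YX)&=W(X)W(Y)\Big(\frac{\Psi(X)}{W(X)}-\frac{\Psi(Y)}{W(Y)}\Big),\label{eq:swap}
\end{align}
the second for nonempty $X$ and $Y$. Let $A$ be a feasible minimizer of $\Psi$, and let $S$ be its set of tasks.

We first show that
\begin{equation}
\sigma(I)\ge\sigma(S)\quad\text{for every stage }I\subseteq S.
\label{eq:small}
\end{equation}
Let $I$ minimize $\sigma$ among stages contained in $S$. For every stage $J\subseteq S$,
\[
\sigma(J\cap I)=\sigma(J)\sigma(I)/\sigma(J\cup I)\le\sigma(J).
\]
Deleting the tasks outside $I$ from $A$ therefore leaves a feasible sequence in which no remaining task costs more. If $\sigma(I)<\sigma(S)$, that sequence would have smaller $\Psi$. This proves \eqref{eq:small}.

Let $U$ and $Y$ be the subsequences of $\pi$ formed by the tasks inside and outside $S$. If $Y$ is empty, then $\Psi(\pi)\le\Psi(A)$ and the claim holds. Assume it is nonempty. For each prefix $Y'$ of $Y$, the sequence $AY'$ is feasible, so $\Psi(Y')\ge0$ by \eqref{eq:cat}. Each prefix $U'$ of $U$ is feasible, so $\Psi(U')\ge\Psi(A)$, and $\sigma(U')\ge\sigma(S)$ by \eqref{eq:small}.

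Let $\Pi$ be any interleaving of $U$ and $Y$ of least work, ignoring precedence between them. Write it in maximal runs as
\[
\Pi=U_1Y_1U_2Y_2\cdots U_qY_qU_{q+1},
\]
where only $U_1$ and $U_{q+1}$ may be empty. Swapping two adjacent nonempty runs gives another interleaving. By \eqref{eq:swap}, the ratios $\Psi/W$ of the nonempty runs are therefore nondecreasing. Since $\Psi(Y_1)\ge0$, every run from $Y_1$ on has $\Psi\ge0$. Expand $\Psi(\Pi)$ by \eqref{eq:cat} and drop the terms for $U_2,\dots,U_{q+1}$:
\begin{equation}
\begin{aligned}
\Psi(\Pi)&\ge\Psi(U_1)+\sum_{j=1}^q\sigma(U_1\cdots U_j)\,\sigma(Y_1\cdots Y_{j-1})\,\Psi(Y_j)\\
&\ge\Psi(U_1)+\sigma(S)\Psi(Y)\\
&\ge\Psi(A)+\sigma(S)\Psi(Y)=\Psi(AY).
\end{aligned}
\label{eq:runs}
\end{equation}
Now $\pi$ is an interleaving and $AY$ is an execution, so $\Psi(\pi)\ge\Psi(\Pi)\ge\Psi(AY)\ge\Psi(\pi)$. Thus $\pi$ is itself an interleaving of least work, and we may take $\Pi=\pi$. Equality throughout \eqref{eq:runs} gives $\Psi(U_1)=\Psi(A)$. As $U_1$ is a prefix of $\pi$, the claim follows.

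\vspace{0.5\baselineskip}
\noindent\textbf{Dominance.}
Reverse the precedence order and replace $(w_k,\sigma_k)$ by $(w_k/\sigma_k,1/\sigma_k)$. A reversed execution of this block has the original sizes and task workloads, in reverse order and divided by $\sigma(B)$. In particular, the reverse of $\pi$ has least work. Apply the claim to both blocks. For every cut $(u,v,\ell)$ and every $\lambda\ge0$ we obtain
\begin{align}
\min_m(\ell_m+\lambda z_m)&\le\ell+\lambda u,\label{eq:left}\\
\min_m\big(\ell_m+\lambda(Z-z_m)\big)&\le\ell+\lambda v.\label{eq:right}
\end{align}
Also $Z\le u+v$, since $\pi$ has least work. Let $z^\circ$ minimize $H$, and let $z$ be the point of $[Z-v,u]$ closest to $z^\circ$. Then $z\in[0,Z]$, and it remains to show $H(z)\le\ell$.
\begin{itemize}
\item If $z=z^\circ$, use \eqref{eq:left} with $\lambda=0$.
\item If $z=u<z^\circ$, let $-\lambda\le0$ be the right derivative of $H$ at $z$. The left side of \eqref{eq:left} then equals $H(z)+\lambda u$.
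\item If $z=Z-v>z^\circ$, let $\lambda\ge0$ be the left derivative of $H$ at $z$. The left side of \eqref{eq:right} then equals $H(z)+\lambda v$.
\end{itemize}
In each case $H(z)\le\ell$. \qed

\section{Proofs of Propositions~\ref{prop:hard} and~\ref{prop:sub}}
\label{app:nec}

With linear costs and unit input, the optimum is the cost of the cheapest way to serve one request. We call the slope of a link cost its length, and the slope of a processor cost its price.

\vspace{0.5\baselineskip}
\noindent\textbf{Proposition~\ref{prop:hard}(a).}
We reduce from maximum cut in a graph with vertices $1,\dots,n$ and $m$ edges. Put $N=n^2$. The network is complete, with all $h_i=1$. It has a node $o$, which is both source and destination, and servers $(l,b)$ for $1\le l\le n$ and $b\in\{0,1\}$.

The links between $o$ and $(l,b)$ have length $N+l^2$. Links between servers have length $N$ if their bits differ and $2N$ otherwise. All lengths lie in $[N,2N]$, so direct links are shortest paths. Server $(l,b)$ has price $n+1-l$, and $o$ has a prohibitive price.

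Task $k$ has work $2k$, its own input of size $1/2$ and its own output of size $1/2$. Placed at $(l,b)$, the task and these two items cost
\[
N+l^2+2k(n+1-l)=(l-k)^2+\big(N+2k(n+1)-k^2\big).
\]
For each edge $\{k,k'\}$ with $k<k'$, add an item of size $\eta=1/(2Nm+1)$ from task $k$ to task $k'$. These items cost less than $1$ in total. So every optimal placement puts task $k$ at a server $(k,b_k)$. The added items then cost $\eta N(2m-c)$, where $c$ is the number of edges cut by the bits $b_k$. The optimal cost thus determines the maximum cut.

\vspace{0.5\baselineskip}
\noindent\textbf{Proposition~\ref{prop:hard}(b).}
Take a metric traveling salesman instance on nodes $0,\dots,n$, and use its distances as the link lengths of a complete network. Node $0$ is both source and destination. There are $n$ unordered tasks. Each replaces its own input of size $1/n$ by an output of the same size, so every stage has size $1$. Task $k$ has workload $1$ at node $k$ and $\kappa$ elsewhere.

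Give every processor a price $P$ such that $P(\kappa-1)$ exceeds the sum of all link lengths. An optimal route then runs task $k$ at node $k$ for every $k$. Its cost is $Pn$ plus the length of a shortest tour. \qed

\vspace{0.5\baselineskip}
\noindent\textbf{Proposition~\ref{prop:sub}.}
Take two stages that violate \eqref{eq:sub}. Starting from their intersection, add the tasks of the two set differences one at a time, in orders that respect precedence. The violation is the sum of the second differences of $L$ over the resulting grid of stages. Hence there are a stage $S$ and distinct tasks $j,k$ ready at $S$ with
\[
2g:=L(S)+L(S+j+k)-L(S+j)-L(S+k)>0.
\]
Set $b_j=L(S)-L(S+j)-g$ and $b_k=L(S)-L(S+k)-g$. Then
\[
L'(S+j)=L'(S+k)=L'(S)-g=L'(S+j+k)-g.
\]
Give the tasks of $S$ very negative coefficients and all remaining tasks very positive ones. Then $S+j$ and $S+k$ are the only minimizers of $L'$. Choose $b_0$ so that all sizes are positive, and choose workloads with $w_j\ne w_k$.

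The profile of a $(1,1)$-dominant chain must equal $\min L'$ at both $w(S+j)$ and $w(S+k)$. This requires both stages to be marks, but they are not nested. \qed

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

\noindent\textbf{Upper bound.}
Let $W^*(S)$ be the least nominal work needed to reach stage $S$. For each integer $j$, let $A_j$ be a stage of least size among those with $W^*\le2^j$. Take $A_j=B$ whenever $2^j\ge W^*(B)$, which is allowed because $B$ has the least size. For very negative $j$ we have $A_j=\emptyset$.

For increasing $j$, run a least-work ordering of $A_j$, skipping the tasks already done. Mark the stage $U_j=\bigcup_{i\le j}A_i$ that is reached. Since the block is reducing, round $j$ takes work at most $2^j$. So $U_j$ has cumulative work at most $2^{j+1}$ and size at most $L(A_j)$. In particular, $Z\le4W^*(B)$.

Let $(u,v,\ell)$ be a cut, and put $z=\min(4u,Z)$. Since $Z\le4(u+v)$, we have $Z-z\le4v$. If $u=0$, then $H(z)=L(\emptyset)=\ell$. If $u>0$, take the least $j$ with $2^j\ge u$. The mark $U_j$ has size at most $\ell$ and cumulative work at most $z$. The profile is convex and is minimized at $Z$, so it is nonincreasing. Hence $H(z)\le\ell$, which proves \eqref{eq:dom}.

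\vspace{0.5\baselineskip}
\noindent\textbf{Lower bound.}
Choose $q>1$ and $P>\beta$ such that $\gamma:=\alpha q/(1-\beta/P)<4$. Take unordered tasks $1,\dots,n$ with
\[
w(S,k)=q^k,\qquad L(S)=P^{-\max S},\qquad\max\emptyset=0.
\]
This block is reducing. Suppose it has an $(\alpha,\beta)$-dominant chain.

Running task $k$ first gives a cut with $u=q^k$ and $\ell=P^{-k}$. So some random mark has mean cumulative work at most $\alpha q^k$ and mean size at most $\beta P^{-k}$. Marks containing no task of index at least $k$ have size at least $P^{1-k}$, and thus total probability at most $\beta/P$. It follows that the execution of the chain completes some task of index at least $k$ within cumulative work
\begin{equation}
\frac{\alpha q^k}{1-\beta/P}=\gamma q^{k-1}.
\label{eq:bid}
\end{equation}

Let $k_1<\dots<k_J=n$ be the successive record indices in that execution. Put $s_j=q^{k_1}+\dots+q^{k_j}$ and $s_0=0$. Applying \eqref{eq:bid} with $k=1$ and with $k=k_j+1$ gives
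\[
s_1\le\gamma,\qquad s_{j+1}\le\gamma(s_j-s_{j-1})\quad(1\le j<J).
\]
The ratios $\theta_j=s_{j+1}/s_j$ lie in $(1,\gamma]$. For $2\le j<J$ they satisfy
\[
\theta_j\le\gamma\Big(1-\frac1{\theta_{j-1}}\Big)\le\frac\gamma4\,\theta_{j-1}.
\]
Since $\gamma<4$, the number $J$ is bounded in terms of $\gamma$ alone. But $q^n\le s_J\le\gamma^J$, which fails for large $n$. \qed

\end{document}
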